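# Critical edges for the assignment problem: polynomial inapproximability and a sublinear approximation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two edge deletion problems on a complete bipartite graph with $n$ vertices per side and costs on the edges. Min Edge Blocker Assignment asks for the fewest deletions that raise the minimum cost of an assignment to a given threshold. $k$ Most Vital Edges Assignment asks for $k$ deletions that raise this cost as much as possible. We give a deterministic $O(n^{2/3}\log^2 n)$-approximation for the first problem, with arbitrary costs. We show that the exponent $2/3$ is optimal under the Exponential Time Hypothesis (ETH), and that a ratio $n^{1/2-\epsilon}$ is NP-hard to achieve. Both lower bounds hold with costs in $\{0,1\}$. For the second problem, even an exponential ratio is impossible with $kn^{1/2-\epsilon}$ deletions unless $P=NP$, and with $kn^{2/3-\epsilon}$ deletions under ETH.

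**Keywords:** assignment problem, min edge blocker, most vital edges, approximation, lossless expanders.

## 1 Introduction

An assignment of tasks to agents is reliable if a cheap replacement exists after some links fail. One can measure this by the number of failures needed to reach an unacceptable cost, which is the *min edge blocker* problem. One can also ask for the worst cost that $k$ failures can cause, which is the *$k$ most vital edges* problem.

For shortest paths, Khachiyan et al. [11] proved these problems NP-hard to approximate within $1.36$ and $2-\epsilon$ respectively. Bazgan, Toubaline and Vanderpooten [2] transferred both bounds to the assignment problem and asked for approximation algorithms. Lee [13] later excluded every constant ratio for shortest paths under the Unique Games Conjecture, even when the budget is relaxed by a constant factor. The construction of [2] passes this on to assignments. For maximum matching in bipartite graphs, the blocker problem is NP-hard [17], and it remains so when the aim is to destroy all perfect matchings [12]. This already excludes any ratio for the $k$ most vital edges when the budget is not relaxed. Rank reduction in transversal matroids [9] and flow interdiction [3] are known to inherit hardness from Densest $k$-Subgraph.

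For Min Edge Blocker Assignment, we know of no earlier polynomial lower bound on the ratio, and of no ratio better than the trivial $n$. We prove the following, for every $\epsilon>0$.

- Under ETH, there is no $n^{2/3-\epsilon}$-approximation (Theorem 1).
- Unless $P=NP$, there is no $n^{1/2-\epsilon}$-approximation (Theorem 2).
- There is an $O(n^{2/3}\log^2 n)$-approximation (Theorem 3).

Section 2 collects the tools. Section 3 proves the lower bounds and their consequence for the $k$ most vital edges. Section 4 gives the algorithm, and Section 5 states what remains open.

## 2 Basic concepts and preliminary results

Let $G=(V_1\cup V_2,E)$ be a complete bipartite graph with $|V_1|=|V_2|=n\ge2$ and integer costs $c$. An assignment is a perfect matching. For $S\subseteq E$, let $val(S)$ be the minimum cost of an assignment in $G-S$, or $+\infty$ if there is none.

**Min Edge Blocker Assignment**
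**Input:** $G$, $c$ and an integer $U$.
**Output:** A smallest set $S$ with $val(S)\ge U$.

**$k$ Most Vital Edges Assignment**
**Input:** $G$, $c$ and an integer $k<n$.
**Output:** A set $S$ of $k$ edges maximizing $val(S)$.

The $n$ edges at any one vertex form a feasible blocker. We write $N(L)$ for the neighborhood of a set $L$, and put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Logarithms are binary.

**Lemma 1** ([2, Lemma 1]) *The graph $K_{m,m}$ still has a perfect matching after fewer than $m$ edges are deleted.*

**Lemma 2** *Let $H$ be a bipartite graph with sides $A,B$, let $1\le d\le|A|\le|B|$, and let $\Gamma\ge1$. One can extend $H$ to an assignment instance with costs in $\{0,1\}$ and $n=|B|+2\Gamma+d-1$ so that the following holds whenever $|S|<\Gamma$: $val(S)\ge1$ if and only if some $A'\subseteq A$ has $|A'|-|N_{H-S}(A')|\ge d$.*

**Proof:** Add $\Gamma$ isolated vertices to each side, obtaining $A_0$ and $B_0$. Add $\Gamma+d-1$ right vertices joined to all of $A_0$, and $|B|-|A|+\Gamma+d-1$ left vertices joined to all of $B_0$. All edges so far cost 0, and the remaining pairs cost 1.

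An assignment of cost 0 uses at least $|A|-d+1$ edges of $H$. Conversely, a matching of exactly this size in $H-S$ leaves two balanced complete bipartite graphs of cost 0, each with at least $\Gamma$ vertices per side. Lemma 1 completes the matching. The claim now follows from the deficiency form of Hall's theorem. □

Both lower bounds use the same algebraic setting. Fix $\gamma$ such that $1/\gamma\ge4$ is an integer. Given integers $D\ge\ell\ge10$, choose a prime $p$ with $D^{7/\gamma}\le p\le2D^{7/\gamma}$. Let $u$ be least with $p^{(1-\gamma)u}\ge2^\ell p^4$. Then
$$u\le\ell,\qquad p^u\le(2^\ell p^5)^{1/(1-\gamma)}.\tag{1}$$
Put $R=\mathbb F_p[T]$ and $\Sigma=\{(T-y)^u:y\in\mathbb F_p\}$. A set is *small* if it has at most $2^\ell p^3$ elements.

Part (i) below is the lossless expansion of multiplicity codes, due to Kalev and Ta-Shma [10], who build on [7]. We include a version of their argument because (ii) needs its intermediate claim.

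**Lemma 3** *(i) If $A\subseteq R$ is small and its members have degree at most $2D^2$, then the average of $|A\bmod\sigma|$ over $\sigma\in\Sigma$ is at least $(1-1/D)|A|$.*

*(ii) Let $L$ be a small set of tuples of polynomials in $R[Z_1,\dots,Z_j]$, with $j\le D$. Suppose that their degrees in $T$ and total degrees in $Z$ are at most $D$, and that their nonzero coefficients in $R$ occupy a common set of at most $D$ positions. Then the average of $|\{F(z):F\in L\}|$ over $z\in\Sigma^j$ is at least $(1-1/D)|L|$.*

**Proof:** Put $h=\lceil p^{1-\gamma}\rceil$ and $\nu=2D^3h\le p/D^3$. We claim that every nonempty $A$ as in (i) has a member $f$ that, for all but $\nu$ choices of $\sigma$, is congruent to no other member modulo $\sigma$.

For $Q\in\mathbb F_p[Y_0,\dots,Y_{u-1}]$ with individual degrees below $h$, put $Q[f]=Q(f,f',\dots,f^{(u-1)})$. This polynomial has degree below $\nu$. Since $\nu|A|<h^u$, some nonzero $Q$ has $Q[f]=0$ for all $f\in A$. Choose one of least total degree, and let $Y_i$ be the last variable occurring in it. As $h\le p$, the derivative $Q_i=\partial Q/\partial Y_i$ is nonzero. By minimality, $Q_i[f]\ne0$ for some $f\in A$.

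Let $y$ not be a root of $Q_i[f]$. Suppose that $g\in A\setminus\{f\}$ and that $g-f$ has order $r\ge u$ at $y$. Since $r<p$, the derivative $(g-f)^{(a)}$ has order exactly $r-a$ for $a\le i$. In the Taylor expansion of $Q[g]-Q[f]$, the term $Q_i[f](g-f)^{(i)}$ has order $r-i\ge1$, and every other term has larger order. This contradicts $Q[g]=Q[f]=0$ and proves the claim. Removing $f$ and repeating gives (i).

For (ii), order the coefficient positions by increasing power of $Z_1$. Apply the claim to the values in the first position, and keep only the tuples having the selected value. Continue through the positions until one tuple $F$ remains. Outside $D\nu$ choices of $\sigma$, every other tuple differs from $F$ modulo $\sigma$ at the first position where they differ. If that position has power $Z_1^a$, the two tuples remain different modulo $\sigma^{a+1}$ after substituting $Z_1=\sigma$.

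Removing $F$ and repeating shows that this substitution loses on average at most a fraction $D^{-2}$ of $L$. Degrees in $T$ stay at most $2D^2$ throughout, so we may substitute the $j$ variables in turn. □

Fix $m,b,t$ and $r\in\{1,2\}$, with $b+u\le D$ and $2(t+1)\le D$. Identify strings of $b$ bits with the set $\mathcal B$ of polynomials of degree below $b$ with coefficients in $\{0,1\}$.

- A *word* is $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_i\in\mathcal B^r$. We put $\langle\xi,z\rangle=\sum_i\xi_iz_i$.
- A *point* is $(z,\alpha)$, where $z\in\Sigma^m$ and $\alpha\in R^r$ has degree below $b+u$.
- For $J\subseteq\{1,\dots,m\}$ with $1\le|J|\le t$, the *$J$-flat* through $(z,\alpha)$ with *slopes* $(\xi_i)_{i\in J}$ consists of the $p^{|J|}$ points $(z',\alpha+\sum_{i\in J}\xi_i(z'_i-z_i))$, where $z'$ agrees with $z$ outside $J$.

For a set $P$ of points and $x\in P$, let $\mu_J(x)$ count the $J$-flats through $x$ that are contained in $P$. Put $ex(x)=\sum_J(\mu_J(x)-1)^+$.

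**Lemma 4** *If $|P|\le2^\ell p^2$, then $\sum_{x\in P}ex(x)\le2m^t|P|/D$. Moreover, if $ex(x)=0$, there is a word $\xi(x)$ that gives the slopes of every flat through $x$ contained in $P$.*

**Proof:** Fix $J$ and the coordinates of $z$ outside $J$. The corresponding flats are graphs of affine polynomials, so Lemma 3(ii) applies to any small family of them. At most $2|P|$ of them lie in $P$, since $2|P|+1$ would take more than $|P|$ values at some $z$. Thus those lying in $P$ form a small family.

Summing over the fixed coordinates, at least $(1-1/D)\sum_x\mu_J(x)$ points have $\mu_J(x)\ge1$. Hence $\sum_x(\mu_J(x)-1)^+\le|P|/(D-1)$. There are at most $m^t$ sets $J$, which gives the bound.

For the second statement, let $\xi_i(x)$ be the slope of the unique $\{i\}$-flat through $x$ in $P$, or 0 if there is none. A $J$-flat through $x$ contains such a flat for every $i\in J$. □

## 3 Complexity

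Both reductions end with Lemma 2. As in [2, 16], complete bipartite blocks protect adjacencies against deletion. Throughout this section the input formula is sufficiently large, and constants may depend on $\gamma$.

### 3.1 A lower bound under ETH

ETH implies that 3SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [8]. We use Dinur's short PCP [4], with its verifier repeated a constant number of times. Proofs have $s\log^{O(1)}s$ bits. The verifier has $\Omega=s^{O(1)}$ random strings and makes a constant number $t$ of nonadaptive queries. For a satisfiable formula, it always accepts some proof. Otherwise, it accepts any proof with probability at most $1/32$.

Regard proofs as words with $r=1$ and $m=b=\sqrt s\log^{O(1)}s$. Put $\ell=\lceil s^{2/3}\rceil$ and $D=s^{t+1}$. With the same prime $p$, let $\Sigma$ correspond to the parameter $2\ell$ and $\Sigma'$ to the parameter $\ell$. Points and flats use $\Sigma$. Let $q$ be the largest power of two not exceeding $2^\ell/p^t$, and put $\kappa=\Omega p^{m+1}=q^{o(1)}$.

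For each random string $\omega$, choose a set $J(\omega)$ of $t$ indices whose parts of the word contain all queried bits. A *test* is a string $\omega$ together with a $J(\omega)$-flat whose slopes make the verifier accept. Define three sets.

- $X$ contains $3p^{t+1}$ copies of each test.
- $Y_1$ contains $\Omega$ copies of each triple $(z,\sigma,\alpha\bmod\sigma)$, where $(z,\alpha)$ is a point and $\sigma\in\Sigma'$.
- $Y_2$ contains $\Omega p$ copies of each point.

Join each copy of a test to all elements of $Y_1$ and $Y_2$ arising from points of its flat. Write $N_1$ and $N_2$ for the two neighborhoods. By (1), $|X|,|Y_2|\le q^{2+3\gamma}$ and $|Y_1|\le q^{1+2\gamma}$.

**Lemma 5** *If the formula is satisfiable, some $L\subseteq X$ has $|L|=3\kappa$ and $|N_1(L)|=|N_2(L)|=\kappa$. Otherwise, $|N_1(L)|\ge|L|$ whenever $|L|\le q$, and $|N_2(L)|\ge4|L|$ whenever $|L|\le q^2$.*

**Proof:** For a correct proof $\xi$, take all copies of the $\Omega p^{m-t}$ tests whose flats lie in $\{(z,\langle\xi,z\rangle):z\in\Sigma^m\}$.

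Now let the formula be unsatisfiable and $|L|\le q^2$. Let $L_0$ be the set of underlying tests and $P$ the union of their flats, so that $|P|\le2^{2\ell}$. A point with $ex(x)=0$ lies in at most $\Omega/32$ tests of $L_0$, by soundness applied to $\xi(x)$. Any other point lies in at most $2\Omega\,ex(x)$ tests. Lemma 4 gives
$$p^t|L_0|\le\Omega|P|\left(1/32+4m^t/D\right)\le\Omega|P|/16.$$
Thus $|N_2(L)|=\Omega p|P|\ge16|L|/3$. If $|L|\le q$, then $|P|\le2^\ell$. Applying Lemma 3(i) for each $z$ gives $|N_1(L)|\ge(1-1/D)\Omega p|P|\ge|L|$. □

**Theorem 1** *Under ETH, for every $\epsilon>0$, Min Edge Blocker Assignment has no polynomial time $n^{2/3-\epsilon}$-approximation, even with costs in $\{0,1\}$ and $U=1$.*

**Proof:** Construct $H$ as follows.

- Each $x\in X$ gives $q$ left vertices, called *item vertices*. Each has a pendant edge to its own right vertex.
- Each $y\in Y_1$ gives a complete bipartite *block* with $q^2$ left and $q^2+q$ right vertices.
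- Each $y\in Y_2$ gives a *group* of $q$ right vertices.
- If $x$ and $y$ are adjacent, all item vertices of $x$ are joined to all right vertices of $y$.

Apply Lemma 2 with $d=q$ and $\Gamma=q^3/4$. Then $n\le q^{3+4\gamma}$.

Suppose that the formula is satisfiable. Delete the $k=3\kappa q$ pendant edges belonging to the set $L$ of Lemma 5. Its item vertices, together with the left vertices of their blocks, outnumber their neighbors by $\kappa q\ge d$. Hence the optimum is at most $k$.

Suppose that it is unsatisfiable. Let $|S|<\Gamma$, let $A'$ be a set of left vertices of $H$, and put $B'=N_{H-S}(A')$. We show that $|A'|-|B'|<q$. Dropping an item vertex whose pendant edge survives cannot decrease this difference. We may therefore assume that $A'$ has fewer than $\Gamma$ item vertices.

For a block $y$, let $S_y$ be the set of edges of $S$ at its right vertices. Let $a$ count its left vertices in $A'$, and let $a'$ count its right vertices outside $B'$. Call the block *damaged* if $a'\ge q^2/2$. In that case, at most $2|S_y|/q^2$ vertices of $A'$ are adjacent in $H$ to its right side.

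An undamaged block contributes $a+a'-q^2-q$ to $|A'|-|B'|$. This is at most $-q$ if $a\le q^2/2$. Otherwise it is at most $a'-q\le2|S_y|/q^2-q$, because $aa'\le|S_y|$.

Let $I$ consist of the item vertices of $A'$ adjacent to no damaged block. Let $g_1$ count the undamaged blocks, and $g_2$ the group vertices in $B'$. We have shown that
$$|A'|-|B'|<q/2+|I|-qg_1-g_2.$$

If $|I|\le q^2$, apply Lemma 5 to $\lceil|I|/q\rceil$ elements of $X$ represented in $I$. This gives $qg_1\ge|I|$.

If $|I|>q^2$, note that fewer than $q^2/2$ item vertices lose $q/2$ or more edges. So at least $|I|/2$ vertices of $I$ keep more than half of every adjacent group as neighbors. Choose $\lceil|I|/(2q)\rceil\le q^2$ elements of $X$ represented among them. By Lemma 5 these are adjacent to at least $2|I|/q$ groups, so $g_2\ge|I|$.

In both cases $S$ is infeasible, so the optimum is at least $\Gamma$. For small $\gamma$ we have $\Gamma/k=q^{2-o(1)}>n^{2/3-\epsilon}$. An approximation with that ratio would decide 3SAT in time $2^{O(s^{2/3})}$. □

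### 3.2 NP-hardness

To obtain a polynomial reduction, we first build an implicitly described graph with long vertex labels. We then shorten the labels, in the spirit of proof composition [1].

We start from the following result of Feige [6]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas (*yes-instances*) from those in which every truth assignment violates at least a fraction $\epsilon_0$ of the clauses (*no-instances*).

Let the formula have $v$ variables and $v'=5v/3$ clauses. Put $\ell=\lceil32\gamma^{-2}\log v\rceil$ and $\Gamma=2^\ell$. A quantity is *moderate* if it is $\ell^{O(1)}$.

A *system* has *profit types* and *cost types*, each with a positive integer weight $w$. Let $W$ be the sum of these weights. An *item* consists of a type and a label of $\lambda$ bits, and has the weight of its type. A profit type may allow only some labels.

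Each profit type lists between 1 and $\Delta$ distinct cost types. Each of its items has exactly one neighbor of every listed type. For each listed pair of types, adjacency of two labels, including validity of the profit label, is decided by a given acyclic binary branching program with at most $B$ states. We require $\lambda$, $\Delta$ and $B$ to be moderate.

The system has *gap* $\delta$ if the following hold.

- **(Y)** For a yes-instance, some nonempty set $L$ of profit items, with at most one per type, has $w(L)\ge w(N(L))$.
- **(N)** For a no-instance, every set $L$ of at most $\Gamma$ profit items has $w(L)\le(1-\delta)w(N(L))$.

In the systems below, $p$ is moderate. Adjacency is a conjunction of moderately many conditions, each depending on $O(\log p)$ bits or on one $\mathbb F_p$-linear form. A program that stores a partial sum checks such conditions with a moderate number of states.

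**Lemma 6** *A system with gap $\ell^{-3}$ and $W\le\Gamma^\gamma$ can be constructed in polynomial time.*

**Proof:** Take $D=\ell^4$ and $m=\lceil\log v/\log\ell\rceil$. Give the variables distinct addresses $s\in\{0,\dots,\ell-1\}^m$. Let $R_0$ be the set of polynomials of degree at most $\ell^3$, and put $w_j=m+21-j$. Below, $z\in\Sigma^m$, $1\le j\le m$, and a semicolon separates the type from the label.

The cost items are the *roots* $(z;\alpha)$, of weight $v'$, and the items $(z,s,j;\alpha,\beta)$ of *level* $j$, of weight $w_j$, where $\alpha,\beta\in R_0$. We also write a root as $(z,s,0;\alpha,\alpha)$, for any $s$. There are two kinds of profit items.

- A *link* has type $(s,j,(z_i)_{i\ne j})$ and weight $pw_j$. Its label is a pair $F_1,F_2$ of polynomials in $Z$ of degree below $\ell$, whose coefficients and values on $\Sigma$ lie in $R_0$. We require $F_1=F_2$ if $j=1$. For each $z_j\in\Sigma$, it has a *lower* neighbor $(z,s,j-1;F_1(z_j),F_2(z_j))$ and an *upper* neighbor $(z,s,j;F_1(z_j),\beta)$. Here $\beta$ is the coefficient of $Z^{s_j}$ in $F_2$.
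- A *check* has type $(z,\text{clause})$ and weight 1. Its label is $\alpha\in R_0$ and three bits $\beta_s$ satisfying the clause. Its neighbors are the three items $(z,s,m;\alpha,\beta_s)$.

The links eliminate one coordinate at a time, as in the sum-check protocol [15]. We have $p^m\le(\ell v)^{29/\gamma}\le v^{30/\gamma}$, so $W\le v^2p^m\le\Gamma^\gamma$.

For (Y), let $(x_s)$ satisfy the formula, and put $F=\sum_sx_sZ_1^{s_1}\cdots Z_m^{s_m}$. Let $F_{s,j}$ be the coefficient of $Z_1^{s_1}\cdots Z_j^{s_j}$ in $F$, a polynomial in the remaining variables. Choose the links obtained from $(F,F_{s,j-1})$ by substituting $z_i$ for $Z_i$, $i\ne j$. Choose the checks with $\alpha=F(z)$ and $\beta_s=x_s$. Their neighbors are the items $(z,s,j;F(z),F_{s,j}(z))$, one per cost type. The links weigh as much as the positive levels, and the checks weigh as much as the roots.

For (N), let $N(L)$ contain $\rho$ roots, and call them *regular*. Proceed level by level for each $s$. For every regular item of level $j-1$ that is a lower neighbor of a link of $L$ with indices $s,j$, choose one such link. Declare its upper neighbor with the same $z$ regular. Thus each $(z,\alpha,s,j)$ has at most one regular item.

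Let $r_{s,j}$ and $e_{s,j}$ count the regular and the irregular items of $N(L)$ with indices $s,j$, so that $e_{s,0}=0$. Let $l_{s,j}$ count the links of $L$ with these indices. Lemma 3(ii), applied to their lower neighbors, gives
$$(1-1/D)\,p\,l_{s,j}\le r_{s,j}+e_{s,j-1}.$$

For each root, the regular items of level $m$ with $\beta\in\{0,1\}$ define a partial truth assignment. So at most $(1-\epsilon_0)v'\rho$ checks have three regular neighbors. Each irregular item of level $m$ is adjacent to at most $20=w_m-1$ checks. Put $e=\sum e_{s,j}$. Since $w_{j+1}=w_j-1$, summing gives
$$(1-1/D)\,w(L)\le w(N(L))-\epsilon_0v'\rho-e.$$
Also $w(N(L))\le v'\rho+(m+20)(vm\rho+e)\le\ell^2(v'\rho+e)$. Hence $(1-\ell^{-4})w(L)\le(1-\epsilon_0\ell^{-2})w(N(L))$, which implies (N). □

**Lemma 7** *Consider a system with $W\le\Gamma$ and gap $\delta$, where $1/\delta$ is moderate. One can construct in polynomial time a system with gap $\delta'$, where $1/\delta'$ is moderate, with $W'\le W\Gamma^{o(1)}$ and*
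$$\lambda'\le\frac{2\ell}{1-\gamma}+o(\ell)+O\!\left(\frac{\lambda\log\ell}{\sqrt\ell}\right).$$

**Proof:** *Moving the profit to edges.* Consider the adjacency graph of the items. If a profit item $x$ has degree $\Delta_x$, give it weight $\omega(x)=(2\Delta_x-1)w(x)$, and give each of its edges weight $2w(x)$. Cost items keep their weights. The *class* of an edge is the pair of types of its ends.

For a yes-instance, the edges at the set in (Y) form a set $F$, with at most one edge per class, such that $\omega(F)\ge\omega(V(F))$.

For a no-instance, let $|F|\le\Gamma$. Let $X_1$ be the profit items with all their edges in $F$, let $X_2$ be the other profit items in $V(F)$, and let $Y_0$ be its cost items. Then $w(X_1)\le(1-\delta)w(Y_0)$, so
$$\omega(F)-\omega(V(F))\le w(X_1)-w(X_2)-w(Y_0)\le-\delta\,(w(X_2)+w(Y_0)).$$
Also $\omega(V(F))\le2\Delta(w(X_2)+w(Y_0))$. With $\delta_1=\delta/(2\Delta)$, we obtain
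$$\omega(F)\le(1-\delta_1)\,\omega(V(F)).\tag{2}$$

*A program for each class.* Put $m=\lceil\sqrt\ell\rceil$, $b=\lceil\lambda/m\rceil$, $r=t=2$, and
$$M=4m+2,\qquad B_1=B+(\lambda+\ell)\ell^2,\qquad D=\lceil48MB_1m^2/\delta_1\rceil.$$
After padding with zeros, the two labels of an edge form a word $\xi$, one label in each component.

We need a program that accepts $(z,\alpha,\xi)$ exactly when $\xi$ is an edge of the class and $\alpha=\langle\xi,z\rangle$. A state may read one bit of $\xi_i$ or of $\xi_iz_i$. It may also read one bit of an integer $a+jp$, where $a$ is a coefficient of $\alpha$ and $0\le j<m$.

The given program checks that $\xi$ is an edge, once the padding is verified. The equation says, for each of $2(b+u)$ coefficients, that $m$ integers sum to some $a+jp$. Try each $j$ and add in binary, column by column, with a counter bounded by $2m$. This takes $O((b+u)m^3\log(mp))$ states.

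Give each nonfinal state $\theta$ a pair $J(\theta)$ of indices, containing $i$ if the state reads $\xi_i$ or $\xi_iz_i$. Begin the program with $\binom m2$ idle states, one for each pair. There are at most $B_1$ states in all.

*The new system.* For each old type $a$ and each $z\in\Sigma^m$, create cost items $(a,z;\beta)$, called *tags*, of weight $\omega(a)$, where $\deg\beta<b+u$. For each class $e$, of edge weight $\omega_e$, create the following items at every point $x=(z,\alpha)$.

- For each nonfinal state $\theta$, there is a cost item $(e,z,\theta;\alpha)$, called a *node*. Start nodes weigh $(M-1)\omega_e$, and other nodes weigh $M\omega_e$.
- There is a profit item $(e,z,\theta,\theta';\alpha,\xi_{J(\theta)})$ of weight $M\omega_e$, called a *step*, whenever these data lead from $\theta$ to a nonrejecting state $\theta'$.

A step is adjacent to the nodes of $\theta$ and $\theta'$ at $x$, omitting $\theta'$ if it accepts. It is also adjacent to the start nodes of class $e$ on its $J(\theta)$-flat through $x$. Finally, it is adjacent to the two tags at $z$ given by the components of $\alpha$ and the types of $e$. The bounds on $W'$ and $\lambda'$ follow from $p^m=\Gamma^{o(1)}$ and (1).

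For (Y), take the steps of the accepting computation at $(z,\langle\xi,z\rangle)$, for every $\xi\in F$ and every $z$. At each such point the steps outweigh the nodes by $\omega_e$. The tags weigh at most $p^m\omega(V(F))\le p^m\omega(F)$.

*Property (N) within one class.* Let $|L|\le\Gamma$, and fix a class $e$. Let $P_e$ be the set of points whose start node is in $N(L)$. By Lemma 4, $\mathcal E=\sum_{x\in P_e}ex(x)\le2m^2|P_e|/D$.

The *balance* of $x$ is the weight of its steps in $L$ minus that of its nodes in $N(L)$, divided by $\omega_e$. If $ex(x)=0$, at most one step of $L$ leaves each state at $x$. Call $x$ *good* if $ex(x)=0$ and a step of $L$ leaves each of its nodes in $N(L)$. Call it *bad* otherwise. A good point has balance 1. A bad point has balance at most $-(M-1)+2MB_1ex(x)$.

At a good point $x=(z,\alpha)$, the steps follow an accepting computation on $\xi(x)$. So $\xi(x)$ is an edge and $\alpha=\langle\xi(x),z\rangle$. Because of the idle states, all flats through $x$ with slopes from $\xi(x)$ lie in $P_e$. It follows that any other good point on such an $\{i\}$-flat has the same word: the $\{i,j\}$-flats through $x$ contain it and determine all its slopes.

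Let $Z_\xi$ be the set of $z$ at which there is a good point with word $\xi$. Call $\xi$ *popular* if $|Z_\xi|>p^m/2$. The Efron–Stein inequality [5], for the indicator of $Z_\xi$, reads
$$|Z_\xi|\,(1-|Z_\xi|/p^m)\le\sum_\Lambda|\Lambda\cap Z_\xi|\,|\Lambda\setminus Z_\xi|/p,$$
where $\Lambda$ ranges over the axis-parallel lines of $\Sigma^m$. Thus an unpopular word has $|Z_\xi|\le2\sum|\Lambda\setminus Z_\xi|$, summed over the lines meeting $Z_\xi$.

Each $z'$ counted on the right gives a bad point $(z',\langle\xi,z'\rangle)$ on an $\{i\}$-flat contained in $P_e$. That flat determines $\xi$ through its good points. Hence, if there are $n_{\rm bad}$ bad points, at most $2(mn_{\rm bad}+\mathcal E)$ good points have unpopular words.

Let $g_e$ count the good points with popular words. Since $M-1=4m+1$, the balances sum to at most
$$2g_e-|P_e|+(2MB_1+4)\mathcal E\le2g_e-(1-\delta_1/8)|P_e|.$$

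*Summing over the classes.* Put $g=\sum\omega_eg_e$ and $\tau=\sum\omega_e|P_e|$. Let $\tau'$ be the weight of the tags in $N(L)$. We have
$$w(L)-w(N(L))\le2g-(1-\delta_1/8)\tau-\tau'.\tag{3}$$

Let $F$ be the set of popular edges of all classes, so that $|F|\le|L|\le\Gamma$. Put $F_z=\{\xi\in F:z\in Z_\xi\}$. Every vertex of $V(F_z)$ has its tag at $z$ in $N(L)$.

The weight lost through coinciding tags is at most the corresponding loss for $V(F)$. By Lemma 3(ii), this loss, summed over $z$, is at most $p^m\omega(V(F))/D$. Popularity gives $p^m\omega(V(F))\le2\sum_z\omega(V(F_z))$. Therefore $\tau'\ge(1-2/D)\sum_z\omega(V(F_z))$. By (2),
$$g=\sum_z\omega(F_z)\le(1-\delta_1/2)\,\tau'.$$

We also have $g\le\tau$. Writing $2g=(1-\delta_1/4)g+(1+\delta_1/4)g$ yields $2g\le(1-\delta_1/4)(\tau+\tau')$. So the right side of (3) is at most $-\delta_1(\tau+\tau')/8$. Since $w(N(L))\le MB_1(\tau+\tau')$, property (N) holds with $\delta'=\delta_1/(8MB_1)$. □

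**Theorem 2** *For every $\epsilon>0$, Min Edge Blocker Assignment is NP-hard to approximate within $n^{1/2-\epsilon}$, even with costs in $\{0,1\}$ and $U=1$. More precisely, given $k\le n^\epsilon$, it is NP-hard to distinguish an optimum at most $k$ from one larger than $kn^{1/2-\epsilon}$.*

**Proof:** Start from Lemma 6. Each application of Lemma 7 replaces $\lambda$ by at most $3\ell+\lambda\ell^{-1/3}$, so a constant number of them gives $\lambda\le4\ell$. After one more, $\lambda\le(2+3\gamma)\ell$ and $W\le\Gamma^{\gamma+o(1)}$, and $1/\delta$ is still moderate. All items can now be listed in polynomial time.

Take a moderate $D\ge\max(\ell,\lambda,\Delta,2/\delta)$, and read labels as polynomials with coefficients in $\{0,1\}$. Let $X$ contain $(D+1)p$ copies of each profit item. Let $Y$ contain $D$ copies of each triple $(a,\sigma,y\bmod\sigma)$, where $(a;y)$ is a cost item and $\sigma\in\Sigma$. Join each element of $X$ to all copies of the triples arising from its neighbors. Then $|X|\le\Gamma^{2+5\gamma}$ and $|Y|\le\Gamma^{1+3\gamma}$.

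For a yes-instance, (Y) gives a set $L\subseteq X$ with $|N(L)|<|L|\le k:=\lfloor\Gamma^{2\gamma}\rfloor$. For a no-instance, let $|L|\le\Gamma$, and let $L_0$ be the set of underlying profit items. By (N) and Lemma 3(i),
$$|L|\le(D+1)p(1-\delta)\,w(N(L_0))\le(D-1)p\,w(N(L_0))\le|N(L)|.$$

Build $H$ by giving each $x\in X$ a pendant edge, and replacing each $y\in Y$ by a complete bipartite block with $\Gamma$ left and $\Gamma+1$ right vertices. Join these right vertices to the neighbors of $y$. Apply Lemma 2 with $d=1$, so that $\Gamma\le n\le\Gamma^{2+6\gamma}$.

For a yes-instance, delete the pendant edges of $L$. Then $L$, together with the left vertices of its blocks, violates Hall's condition.

For a no-instance, let $|S|<\Gamma$. Hall's theorem sends the elements of $X$ whose pendant edges are deleted to distinct adjacent blocks. Lemma 1, applied in each block, then matches every left vertex of $H-S$.

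Thus the optimum is at most $k$ in the first case and at least $\Gamma$ in the second. Taking $\gamma$ small proves the theorem. □

**Corollary 1** *Fix $\epsilon>0$ and an integer $a\ge1$. Unless $P=NP$, no polynomial time algorithm for $k$ Most Vital Edges Assignment with positive costs achieves ratio $2^{n^a}$, even if it may delete $kn^{1/2-\epsilon}$ edges. Under ETH, the same holds with $kn^{2/3-\epsilon}$ edges.*

**Proof:** In the instances of Theorems 2 and 1, replace the costs 0 and 1 by 1 and $n2^{n^a}+1$. For a satisfiable formula, the algorithm must return a set of value larger than $n$. In the other case, every set it may return has value $n$. □

## 4 Approximate resolution

Suppose that a blocker with at most $k$ edges exists. In each round, the algorithm finds a set of *weak* edges that meets every such blocker. If there are few weak edges, it deletes them all. If there are many, it uses them to finish the solution cheaply.

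Put $\Lambda=\lceil\log n\rceil$, $\tau=10(4\Lambda^2+3)+4$ and $K=k\tau$. Let $F$ be the set deleted so far, with $val(F)<U$. Let $H=G-F$, and let $M$ be an optimal assignment of $H$.

Pass to reduced costs, so that $c\ge0$ on $H$ and $c=0$ on $M$. Scale them so that $U-val(F)$ becomes $K$. Call $S$ a *completion* if every assignment of $H-S$ now costs at least $K$. Equivalently, $F\cup S$ is feasible.

A *potential* $\pi$ assigns a rational number to each vertex. For $u\in V_1$ and $v\in V_2$, the *slack* of $uv$ is $s_\pi(uv)=c_{uv}+\pi_v-\pi_u$. Define
$$f(\pi)=\sum_{e\in M}s_\pi(e)^++\sum_{e\in E(H)\setminus M}s_\pi(e)^-.$$
Every term has the form $(\pi_x-\pi_y-c)^+$ with $c\ge0$. Consequently:

- $f(\pi\wedge\pi')+f(\pi\vee\pi')\le f(\pi)+f(\pi')$, for the coordinatewise minimum and maximum;
- shifting $\pi$, or truncating it to an interval, increases no term;
- $f(a\pi)\le af(\pi)$ for $0\le a\le1$.

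The cost of an assignment equals its total slack minus that of $M$. Hence every assignment of $H-S$ costs at least
$$-\sum_{e\in M}s_\pi(e)-\sum_{e\in E(H)\setminus S}s_\pi(e)^-=\sum_{e\in S}s_\pi(e)^--f(\pi).\tag{4}$$

An edge $e=uv\in M$ is *weak* if some potential $\pi^e$ satisfies $\pi^e_u=\tau$, $\pi^e_v=0$ and $f(\pi^e)\le K$. Linear programming finds the weak edges and their potentials.

**Lemma 8** *Every completion $S$ with $|S|\le k$ contains a weak edge.*

**Proof:** By duality, some $\pi$ has nonnegative slack on $H-S$ and satisfies $-\sum_Ms_\pi\ge K$. This also holds when $H-S$ has no assignment, since the dual is then unbounded.

Let $uv\in M$ maximize $t=\pi_u-\pi_v$, and put $k_1=|S\cap M|$. Then $K\le k_1t-\sum_Ms_\pi^+$. Therefore $t\ge\tau$, $uv\in S$ and $\sum_Ms_\pi^+\le k_1t$.

Truncate $\pi$ to $[\pi_v,\pi_u]$, and shift it so that $\pi_v=0$. Each edge of $S\setminus M$ now contributes at most $t$ to $f$, and edges outside $S\cup M$ contribute nothing. So $f\le kt$. Multiplying by $\tau/t$ shows that $uv$ is weak. □

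A *cell* is a pair of potentials $(\alpha,\beta)$ with $0\le\alpha\le\beta\le5$. Its *weight* is $\varphi=f(\alpha)+f(\beta)$. The *thickness* of a vertex $x$ is $\theta(x)=\beta_x-\alpha_x$. An edge $uv$ is *close at $u$* if $s_\alpha(uv)<1$, and *close at $v$* if $s_\beta(uv)<1$.

**Lemma 9** *Suppose that, in a cell of weight $\varphi$, at least $2(\varphi+K)$ vertices $x$ each have at most $d$ edges $xy$ that are close at $x$ and satisfy $\theta(y)>\theta(x)-2$. Then one can find a completion with at most $(\varphi+K+1)(d+2)$ edges.*

**Proof:** Choose a set $A$ of $\lceil\varphi\rceil+K$ such vertices on one side, say $V_1$. Let $S$ consist of all edges close at vertices of $A$. Increase $\alpha$ by 1 on $A$. This decreases the total slack of $M$ by $|A|$ and changes no negative part outside $S$. By (4), every remaining assignment costs at least $|A|-f(\alpha)\ge K$.

If $uv\in S$ and $\theta(v)\le\theta(u)-2$, then $s_\beta(uv)=s_\alpha(uv)+\theta(v)-\theta(u)<-1$. At most $f(\beta)$ such edges lie outside $M$. Hence $|S|\le|A|(d+1)+\varphi$.

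For $A\subseteq V_2$, decrease $\beta$ by 1 on $A$ and exchange the roles of $\alpha$ and $\beta$. □

The next lemma is the main step. Its choice of a splitting level uses the region growing argument of Leighton and Rao [14].

**Lemma 10** *Let $j\ge2$ be an integer. If there are at least $14Kj$ weak edges, a completion with $O(Kn/j+K^2j)$ edges can be found in polynomial time.*

**Proof:** Take a set $C$ of $14Kj$ weak edges. We may assume that $C$ is not a completion. For each $e\in C$, (4) then gives $\sum_Cs_{\pi^e}^-<2K$, and so
$$\sum_{uv\in C}|\pi^e_u-\pi^e_v|\le3K.\tag{5}$$

We maintain a family of cells in which the thicknesses of each vertex sum to 5. Each edge of $C$ is either discarded or *alive* in one cell, where both its ends have thickness 5. Initially there is one cell, $(0,5)$, and all of $C$ is alive.

Call a vertex *thick* in a cell if its thickness is at least 3. An alive edge $e$ *splits* its cell if at least $10K$ thick vertices have $\pi^e\ge\tau-2$ and at least $10K$ have $\pi^e\le2$.

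*Performing a split.* Define the height of an alive edge of the cell as the smaller value of $\pi^e$ at its ends. Divide $[2,\tau-2)$ into $4\Lambda^2+3$ intervals $[a,a+10)$. For each interval, let $n_-$, $n_0$ and $n_+$ count the heights below, inside and above it.

At most $2\Lambda^2+1$ intervals have $n_0>n_-/(2\Lambda)$. Indeed, after the first, each multiplies the cumulative count by more than $1+1/(2\Lambda)$, and this count is at most $2^\Lambda$. The same holds for $n_+$. We can therefore choose an interval with
$$n_0\le\min(n_-,n_+)/(2\Lambda).$$

Let $\psi$ be $\pi^e-a-5$, truncated to $[0,5]$. Replace the cell by
$$(\alpha\wedge\psi,\ \beta\wedge\psi)\quad\text{and}\quad(\alpha\vee\psi,\ \beta\vee\psi).$$
The sum of the thicknesses of each vertex is preserved. The total weight increases by at most $2f(\psi)\le2K$. Vertices with $\psi=5$ keep their thickness in the first cell, and those with $\psi=0$ keep it in the second. So both new cells have at least $10K$ thick vertices.

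Discard the $n_0$ edges with height in the interval. Also discard the alive edges of the cell whose ends differ by more than 5 under $\pi^e$. By (5), there are at most $K$ of these. The remaining edges above the interval stay alive in the first cell, and those below it in the second.

Charge the $n_0$ discarded edges to the smaller of the groups counted by $n_-$ and $n_+$, at most $1/(2\Lambda)$ per member. That group has at most half the alive edges of the cell. So each edge is charged at most $\Lambda$ times over the whole process, and these charges total at most $|C|/2$.

Stop when there are $j$ cells or no split is available. The total weight is then at most $2Kj$, and at least $|C|/2-Kj=6Kj$ edges are alive.

*Case 1: there are $j$ cells.* Fewer than half of them have weight above $4K$. Each of the $2n$ vertices has thickness above 1 in at most four cells, so fewer than half of the cells have more than $16n/j$ such vertices. Choose a cell that is in neither exception. Lemma 9 applies to its $10K$ thick vertices with $d=16n/j$. It gives a completion of size $O(Kn/j+K)$.

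*Case 2: no split is available.* Let $e=uv$ be alive. Suppose that fewer than $10K$ thick vertices of its cell have $\pi^e\ge\tau-2$. Since $\alpha_u=0$, every edge $uy$ close at $u$ has cost below 1. If also $\pi^e_y<\tau-2$, its slack under $\pi^e$ is below $-1$. At most $K$ such edges lie outside $M$. Hence $u$ has at most $11K$ close edges to thick vertices.

Otherwise, fewer than $10K$ thick vertices have $\pi^e\le2$. The symmetric argument, using $\beta_v=5$, gives the same bound for $v$.

Each alive edge thus supplies its own vertex satisfying the condition of Lemma 9 with $d=11K$. The sum of $2(\varphi+K)$ over all cells is at most $6Kj$, so some cell has enough such vertices. We obtain a completion of size $O(K^2j)$. □

**Theorem 3** *For arbitrary costs, a deterministic polynomial time algorithm for Min Edge Blocker Assignment finds a feasible set of size*
$$O\!\left(\min\{n,\ opt^{3/2}\sqrt n\,\log^3n\}\right),$$
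*where $opt$ is the optimum. In particular, it is an $O(n^{2/3}\log^2n)$-approximation.*

**Proof:** Return the empty set if it is feasible. Otherwise try each $k\ge1$ with $K=k\tau\le n$, using $j=1+\lceil\sqrt{n/K}\rceil$.

Start with $F=\emptyset$, and perform at most $k$ rounds, stopping if $F$ becomes feasible. In each round, recompute $M$ and the weak edges. If there are fewer than $14Kj$ weak edges, add them all to $F$. Otherwise add the completion of Lemma 10. Return the smallest feasible set found, including the $n$ edges at one vertex as a candidate.

Let $S^*$ be optimal, and let $k=|S^*|$. If $K>n$, the trivial candidate meets the bound. Otherwise, Lemma 8 applied to $S^*\setminus F$ shows that each round of the first kind adds a new edge of $S^*$. So $F$ is feasible after at most $k$ rounds, and
$$|F|=O(kKj+Kn/j+K^2j)=O(K^{3/2}\sqrt n).$$
Since $K=O(k\log^2n)$, this is the stated size. The ratio follows from
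$$\min\{\sqrt{nk}\log^3n,\ n/k\}\le(\sqrt{nk}\log^3n)^{2/3}(n/k)^{1/3}=n^{2/3}\log^2n.\qquad□$$

## 5 Conclusions

Under ETH, Theorems 1 and 3 show that the optimal approximation exponent of Min Edge Blocker Assignment is $2/3$, both for arbitrary costs and for costs in $\{0,1\}$. Under $P\ne NP$ alone, we place it between $1/2$ and $2/3$.

The hard instances of Theorem 2 have a very small optimum in the yes case. When the optimum is $n^{o(1)}$, Theorem 3 achieves ratio $n^{1/2+o(1)}$. Any stronger lower bound must therefore use a polynomially large optimum, as Theorem 1 does. Whether the ratio $n^{2/3-\epsilon}$ is NP-hard remains open.
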